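# FROST without tuning: Local step-sizes with a near-optimal linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** FROST is a gradient-tracking method for directed graphs that needs only row-stochastic weights. Xin, Xi and Khan proved that it converges linearly when the largest step-size is below a bound that depends on the whole network and on the objective. We remove the need for such a bound. We give a rule by which each agent computes its step-size from the iteration count and the norm of its own gradient tracker. The rule has no parameters and adds no messages. On every strongly-connected graph, after an explicit initial phase, FROST with this rule gains a constant factor in accuracy every $\widetilde O(\kappa\tau)$ iterations. Here $\kappa$ is the condition number of the global objective and $\tau$ is the mixing time. The local functions may be non-convex if their average satisfies the Polyak–Łojasiewicz inequality, and on this class the rate is optimal up to one logarithm. We also determine the worst-case order of the best constant step-sizes, and show that uncoordinated constants can be exponentially faster than every common constant.

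## I. Introduction

We consider $n$ agents that cooperate to solve
$$\min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where only agent $i$ can evaluate $\nabla f_i$. Gradient tracking [2]–[4] solves smooth, strongly-convex problems of this kind at a linear rate. On directed graphs, most such methods require each agent to know how many others hear it. Row-stochastic methods [5], [6] avoid this requirement.

FROST, due to Xin, Xi and Khan [1], is a row-stochastic method in which every agent has its own step-size. The main theorem of [1] gives linear convergence when each $f_i$ is $l$-smooth and $\mu$-strongly-convex and the largest step-size is positive and sufficiently small. An agent cannot check this condition, since the bound involves $l$, $\mu$ and several global constants of the network. On a fixed network the bound is $O(\mu/l^2)$, so the guaranteed number of iterations grows at least as $(l/\mu)^2$. The theorem also leaves open whether different step-sizes can improve the rate.

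In this paper, we keep the recursion and the messages of FROST and change only the step-sizes. Let $l$ be the smoothness constant of $F$ and $\bar l$ the average of the local smoothness constants. Put $\kappa=l/\mu$ and $\bar\kappa=\bar l/\mu$. Let $\tau$ be the mixing time and $\pi_{\min}$ the smallest entry of the Perron vector. The table gives the asymptotic number of iterations per constant factor of accuracy, up to absolute constants.

| Step-sizes | Sufficient | Necessary |
|---|---|---|
| One common constant | | $\kappa/(n\pi_{\min})$ on every network (Theorem 3) |
| Uncoordinated constants | $\bar\kappa\tau^2$ (Theorem 1) | $\bar\kappa\tau^2$ on some networks (Theorem 3) |
| Local rule, no tuning | $\kappa\tau\ln(2\tau\bar l/l)$ (Theorem 2) | $\kappa\tau$ on some networks, for every rule (Theorem 4) |

Theorem 2 is the main result. Its rate does not involve $n$ or $\pi_{\min}$, although $\pi_{\min}$ can be exponentially small in $n$ even with uniform weights. Both upper bounds allow non-convex local functions. The first two lower bounds hold in the function class of [1] when $\kappa$ is large, and the third holds in our larger class.

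**Notation:** We write $|\cdot|$ for the Euclidean norm. Bold letters denote stacks $\mathbf x=(x^1,\dots,x^n)$ of vectors in $\mathbb R^p$, on which $n\times n$ matrices act blockwise. The stack of $n$ copies of $x$ is $\mathbf 1x$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Section II states the assumptions and Section III reviews related work. Section IV describes FROST and the step-sizes. Section V proves the upper bounds, Section VI proves the lower bounds, and Section VII concludes.

## II. Problem Formulation

**Assumption 1.** The graph is strongly-connected, $n\ge2$, and the agents have distinct identifiers $1,\dots,n$. The matrix $A=\{a_{ij}\}$ is row-stochastic, with $a_{ij}>0$ exactly when $j=i$ or agent $i$ hears agent $j$.

**Assumption 2.** Each $\nabla f_i$ is $l_i$-Lipschitz with $l_i>0$, and $\nabla F$ is $l$-Lipschitz. The infimum $F^*$ of $F$ is finite, and the Polyak–Łojasiewicz (PL) inequality
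$$2\mu\,(F(x)-F^*)\le|\nabla F(x)|^2$$
holds for all $x$. Here $0<\mu\le l\le\bar l=\frac1n\sum_il_i$.

The function class of [1] is the following special case, with $l_i=l$. We use it only for lower bounds.

**Assumption 3.** Each $f_i$ is $l$-smooth and $\mu$-strongly-convex.

Let $\pi$ be the positive probability vector with $\pi^\top A=\pi^\top$. Put $Y_\infty=\mathbf 1\pi^\top$ and $M_t=A^t-Y_\infty$ for $t\ge0$. We use the norms
$$\|\mathbf x\|_\infty=\max_i|x^i|,\qquad \|\mathbf x\|_1=\sum_i\pi_i|x^i|.$$
They induce the matrix norms $\|M\|_\infty=\max_i\sum_j|M_{ij}|$ and $\|M\|_1=\max_j\sum_i\pi_i|M_{ij}|/\pi_j$. Define
$$\tau=\min\{t\ge1:\ \|M_t\|_\infty\le\tfrac12,\ \|M_t\|_1\le\tfrac12\}.$$
This is the larger of the total-variation mixing times of $A$ and of its time reversal $\widehat A=\operatorname{diag}(\pi)^{-1}A^\top\operatorname{diag}(\pi)$.

## III. Related Work

### A. Algorithms using doubly-stochastic weights

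Uncoordinated step-sizes were analyzed in [2], [7] under bounds on their heterogeneity. For a common step-size on undirected graphs, Tian, Chai and Xu [8] found the exact optimal worst-case rate of gradient tracking. Linear convergence under a PL inequality for $F$ alone is proved in [9].

Several methods reduce the need for tuning. NIDS [10] allows network-independent step-sizes on undirected graphs. The adaptive methods in [11], [12] also dispense with the smoothness constants, and they exchange extra scalars to reconcile the step-sizes. AdGT [13] adapts per-agent step-sizes to local curvature.

### B. Algorithms using column-stochastic weights

Push-DIGing [4] and $\mathcal{AB}$/Push–Pull [14], [15] converge linearly on directed graphs. They need out-degrees and sufficiently small step-sizes. Our proof of Theorem 1 uses the weighted small-gain approach of [4], with new norms that remove $\pi_{\min}$ from the rate.

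## IV. Algorithms using Row-stochastic Weights

Row-stochastic mixing weights agent $i$ by $\pi_i$. Mai and Abed [5] correct this by dividing each gradient by an estimate of $\pi_i$. Gradient tracking was added in [6] and uncoordinated step-sizes in [1]. FRSD [16] obtains linear convergence with smaller messages, and its authors also experiment with step-sizes scaled by the estimate of $\pi_i$. Time-varying graphs are treated in [17].

The closest quantitative work is by Liang, Chen, Luo and Yuan [18], who obtain near-optimal sublinear rates for non-convex stochastic problems. Their method uses a tuned step-size and several gossip rounds per step, with the number of rounds computed from the spectral gap and the skewness of $\pi$. We know of no earlier row-stochastic gradient-tracking method with a linear rate that requires no knowledge of mixing or curvature.

### A. FROST

Agent $i$ performs the updates
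$$
\begin{aligned}
y^i_{k+1}&=\sum_ja_{ij}y^j_k,\\
x^i_{k+1}&=\sum_ja_{ij}x^j_k-\alpha^i_kz^i_k,\\
z^i_{k+1}&=\sum_ja_{ij}z^j_k+\frac{\nabla f_i(x^i_{k+1})}{[y^i_{k+1}]_i}-\frac{\nabla f_i(x^i_k)}{[y^i_k]_i}.
\end{aligned}\tag{1}
$$
The point $x_0^i$ is arbitrary, $y_0^i$ is the $i$th unit vector of $\mathbb R^n$, and $z_0^i=\nabla f_i(x_0^i)$. Thus $[y_k^i]_i=[A^k]_{ii}$. In [1], the step-sizes $\alpha_k^i=\alpha_i\ge0$ are constant.

### B. A separate bound for each constant step-size

An agent should take small steps if it strongly affects the gradients of others but has little weight in $\pi$. To express this, let $\theta=2^{-1/(2\tau)}$ and define
$$
q^\top=\frac{1-\theta}{3n\bar l}\sum_{t\ge0}\theta^t\,(l_1,\dots,l_n)\,(A^t+\widehat A^t+Y_\infty),\qquad
\bar\alpha_i=\frac{c_0\,\pi_i}{n\bar l\,\tau^2q_i},\tag{2}
$$
where $c_0\le1/24$ is a sufficiently small absolute constant. The vector $q$ is a probability vector with $q\ge\pi/3$. With Cauchy–Schwarz, this gives $1\le\sum_i\pi_i^2/q_i\le3$, so
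$$
\frac{c_0}{n\bar l\tau^2}\le\pi^\top\bar\alpha\le\frac{3c_0}{n\bar l\tau^2}.\tag{3}
$$
These bounds do not depend on $\mu$, but they use global information. The next rule uses none.

### C. A local step-size rule

All step-sizes are zero for $k<4$. For $m\ge2$, put $K=2^{m-2}$. *Epoch* $m$ consists of the iterations $4K\le k<8K$. It has $m^2$ *candidates* $j=(j_1-1)m+j_2$, with $1\le j_1,j_2\le m$, defined by
$$
N_j=2^{j_1},\qquad T_j=2^{j_2},\qquad t_j=5K+\frac{jK}{m^2},\qquad \lambda_j(k)=jm-\frac{k-t_j}{N_j}.
$$
Candidate $j$ is *available* at iteration $k$ if $k\ge t_j$. Note that $N_j$ is non-decreasing in $j$ and that $t_j\le6K$.

During the epoch, agent $i$ does the following.

1. For $4K\le k<5K$, it sets $\alpha_k^i=0$. At $k=5K$, it stores $\zeta_i=|z^i_{5K}|$.
2. For $5K\le k<8K$, it sets $\alpha^i_k=0$ if $\zeta_i=0$, if $z_k^i=0$, or if no candidate is available.
3. Otherwise, it picks the available $j$ for which $\lambda_j(k)$ is closest to $\ln(|z_k^i|/\zeta_i)$, taking the smaller $j$ in a tie. It then sets
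$$
\alpha_k^i=\begin{cases}\zeta_i\,e^{\lambda_j(k)}/|z_k^i|,& T_j\text{ divides }k,\\ 0,&\text{otherwise.}\end{cases}\tag{4}
$$

A candidate therefore takes a normalized step every $T_j$ iterations, with a length that decays at rate $1/N_j$. The agents need not agree on a candidate. We will show that one candidate has a suitable period and decay rate, and that in late epochs no agent picks a higher one unless the gradient is already negligible. An agent that picks a lower one has a tracker so small that it does no harm.

Several ingredients are classical. Normalized steps of geometrically decaying length go back to Shor and Goffin [19]. Logarithmic grids over unknown constants appear in restart schemes [20], and moving quantization levels appear in control [21]. The zero step-sizes act as repeated gossip, as in [18]. The new element is the selection of a candidate without coordination.

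## V. Convergence Analysis

Put $L=nl$, $\Lambda=n\bar l$ and $\widetilde y=\sup_{k,i}1/[A^k]_{ii}$. Define
$$
\begin{gathered}
v_k^i=\alpha_k^iz_k^i,\qquad \nu_k=\|\mathbf v_k\|_\infty,\qquad \bar x_k=\sum_i\pi_ix_k^i,\qquad \widetilde{\mathbf x}_k=\mathbf x_k-\mathbf 1\bar x_k,\\
g_k=n\nabla F(\bar x_k),\qquad \delta_k=n(F(\bar x_k)-F^*),\qquad \varepsilon_k=\|\mathbf z_k-\mathbf 1g_k\|_1,\\
u_k^i=\nabla f_i(x_k^i)/\pi_i,\qquad \mathbf h_k=\mathbf u_{k+1}-\mathbf u_k,\\
\Delta=\sum_i|\nabla f_i(\bar x_0)|+\Lambda\|\widetilde{\mathbf x}_0\|_\infty,\qquad S_k=\Delta+\Lambda\sum_{t<k}\nu_t .
\end{gathered}
$$
Assumptions 1 and 2 hold throughout this section. They give $2n\mu\delta_k\le|g_k|^2\le2L\delta_k$.

### A. Auxiliary relations

**Lemma 1.** In both matrix norms, $\|M_t\|\le4\cdot2^{-t/\tau}$. Moreover, $1/\pi_{\min}\le\widetilde y\le a_{\min}^{-(n-1)}$, where $a_{\min}$ is the smallest positive entry of $A$.

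*Proof.* The first claim follows from $M_{s+t}=M_sM_t$, $\|M_t\|\le2$ and $\|M_\tau\|\le\frac12$.

Every entry of $A^{n-1}$, and hence of every later power, is at least $a_{\min}^{n-1}$. For smaller $k$ we have $[A^k]_{ii}\ge a_{\min}^k$. Finally, $[A^k]_{ii}\to\pi_i$. ∎

The next two lemmas hold for arbitrary step-sizes.

**Lemma 2.** We have $\bar x_{k+1}=\bar x_k-\sum_i\pi_iv_k^i$, $|g_k|\le S_k$, and
$$\widetilde{\mathbf x}_k=M_k\widetilde{\mathbf x}_0-\sum_{t<k}M_{k-1-t}\mathbf v_t,\tag{5}$$
$$\mathbf z_k-\mathbf 1g_k=(Y_\infty\mathbf u_k-\mathbf 1g_k)+\sum_{t<k}M_{k-1-t}\mathbf h_t+\mathbf p_k,\tag{6}$$
where $\|\mathbf p_k\|_1\le C\widetilde y\,(k+1)2^{-k/\tau}S_k$.

*Proof.* The formulas for $\bar x_k$ and $\widetilde{\mathbf x}_k$ follow from (1). Since $A$ is row-stochastic,
$$\|\mathbf x_k-\mathbf 1\bar x_0\|_\infty\le\|\widetilde{\mathbf x}_0\|_\infty+\sum_{t<k}\nu_t.$$
Hence $|g_k|$ and $\|\mathbf u_k\|_1=\sum_i|\nabla f_i(x_k^i)|$ are at most $S_k$.

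Write $\nabla f_i(x_k^i)/[A^k]_{ii}=u_k^i+e_k^i$. Lemma 1 gives $\|\mathbf e_k\|_1\le4\widetilde y\,2^{-k/\tau}S_k$. Unroll the last line of (1) and substitute $A^t=Y_\infty+M_t$. This gives (6) with
$$\mathbf p_k=M_k\mathbf u_0+\mathbf e_k+\sum_{t<k}(M_{k-t}-M_{k-1-t})\mathbf e_t.$$
By Lemma 1, each of these $k+2$ terms has norm at most $C\widetilde y\,2^{-k/\tau}S_k$. ∎

We measure the steps in $\|\cdot\|_\infty$ and the tracking error in $\|\cdot\|_1$. With this pairing, the imbalance of the network enters only through a transient term.

**Lemma 3.** For all $k$,
$$\varepsilon_k+\Lambda\|\widetilde{\mathbf x}_k\|_\infty\le C\Lambda\tau\sum_{t<k}e^{-(k-t)/(3\tau)}\nu_t+C\widetilde y\,\tau e^{-k/(3\tau)}S_k.\tag{7}$$
In particular, $\|\mathbf z_k\|_\infty\le|g_k|+\widetilde y\,\varepsilon_k\le C\widetilde y^2\tau S_k$.

*Proof.* Smoothness gives $\|Y_\infty\mathbf u_k-\mathbf 1g_k\|_1\le\Lambda\|\widetilde{\mathbf x}_k\|_\infty$. Since $\mathbf x_{t+1}-\mathbf x_t=(A-I)\widetilde{\mathbf x}_t-\mathbf v_t$, it also gives
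$$\|\mathbf h_t\|_1\le\Lambda(2\|\widetilde{\mathbf x}_t\|_\infty+\nu_t).$$
Insert these bounds into (6), and then apply (5) and Lemma 1. The coefficient of $\nu_t$ is at most $C\Lambda(k-t+1)2^{-(k-t)/\tau}$. That of $\|\widetilde{\mathbf x}_0\|_\infty$ is at most $C\Lambda(k+1)2^{-k/\tau}$. The lemma follows from $(t+1)2^{-t/\tau}\le C\tau e^{-t/(3\tau)}$. ∎

For constant step-sizes we need a quadratic version of this estimate. For a positive vector $w$, a horizon $H$ and $\varrho\in[\sqrt\theta,1]$, define
$$\|\mathbf x\|_{[w]}^2=\sum_iw_i|x^i|^2,\qquad \|\mathbf x\|_{w,H}^2=\sum_{k=0}^H\varrho^{-k}\|\mathbf x_k\|_{[w]}^2.$$
Put $\ell=(l_1,\dots,l_n)$, and read products and quotients of weight vectors entrywise. Let $(\mathcal Z\mathbf v)_k=\sum_{t<k}M_{k-1-t}\mathbf v_t$.

**Lemma 4.** For arbitrary sequences $\mathbf v$ and $\mathbf h$,
$$\|\mathcal Z\mathbf v\|_{\ell,H}\le C\sqrt{c_0}\,\|\mathbf v\|_{\pi/\bar\alpha,H},\qquad \|\mathcal Z\mathbf h\|_{\pi\bar\alpha,H}\le C\sqrt{c_0}\,\|\mathbf h\|_{\pi^2/\ell,H},$$
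where $C$ does not depend on $c_0$.

*Proof.* Let $\widehat M_t=\widehat A^t-Y_\infty$, so that $\|\widehat M_t\|_\infty=\|M_t\|_1$. For $M\in\{M_t,\widehat M_t\}$ and a single stack $\mathbf v$, Cauchy–Schwarz in each row gives
$$\|M\mathbf v\|_{[\ell]}^2\le\|M\|_\infty\sum_{i,j}l_j|M_{ji}||v^i|^2\le4\theta^{2t}\sum_i[\ell^\top(A^t+\widehat A^t+Y_\infty)]_i|v^i|^2.$$
By (2) and $1/(1-\theta)\le4\tau$,
$$\sum_{t\ge0}\theta^{-t}\|M_t\mathbf v\|_{[\ell]}^2\le48\tau\Lambda\sum_iq_i|v^i|^2=\frac{48c_0}{\tau}\|\mathbf v\|^2_{[\pi/\bar\alpha]},\tag{8}$$
and the same holds for $\widehat M_t$.

After the $k$th term of each sequence is multiplied by $\varrho^{-k/2}$, the operator $\mathcal Z$ is a convolution with kernel $\varrho^{-(t+1)/2}M_t$. Apply Cauchy–Schwarz in $t$ with the weights $\theta^{\pm t}$, and sum over $k$. Since $\sum_t\varrho^{-t-1}\theta^t\le C\tau$, the first bound follows from (8).

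Under the pairing $\sum_i\pi_i\langle x^i,y^i\rangle$, the dual of the norm $[w]$ is $[\pi^2/w]$, and the adjoint of $M_t$ is $\widehat M_t$. The second bound is therefore equivalent to the first bound for the time-reversed convolution with $\widehat M_t$, which has the same proof. ∎

### B. Contraction relationship

Let $r_k=\sqrt{2\delta_k/L}$. Then
$$Lr_k/\sqrt\kappa\le|g_k|\le Lr_k,\qquad r_{k+1}\le r_k+\nu_k.\tag{9}$$
The last inequality follows from $\delta_{k+1}\le\delta_k+Lr_k\nu_k+\frac L2\nu_k^2$. We first adapt the usual descent estimate for normalized steps [22] to agents that may disagree.

**Lemma 5.** Let $\eta>0$ and $\alpha_k^i\ge0$. Suppose that $\varepsilon_k\le L\eta$, $\nu_k\le2\eta$ and $r_k\le24\sqrt\kappa\,\eta$. Suppose also that each agent satisfies $|v_k^i|\ge\eta/2$ or $|z_k^i|\le L\eta$. Then
$$r_{k+1}\le\Big(24\sqrt\kappa-\frac1{4\sqrt\kappa}\Big)\eta.$$

*Proof.* Either alternative gives $\langle z_k^i,v_k^i\rangle\ge\frac\eta2(|z_k^i|-L\eta)$. Therefore
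$$\Big\langle g_k,\sum_i\pi_iv_k^i\Big\rangle\ge\frac\eta2(|g_k|-\varepsilon_k-L\eta)-2\eta\varepsilon_k\ge\frac\eta2|g_k|-3L\eta^2.$$
Smoothness gives $\delta_{k+1}\le\delta_k-\frac\eta2|g_k|+5L\eta^2$. By (9),
$$r_{k+1}^2\le r_k^2-\eta r_k/\sqrt\kappa+10\eta^2.$$
If $r_k\ge20\sqrt\kappa\,\eta$, the right side is at most $(r_k-\eta/(4\sqrt\kappa))^2$. Otherwise it is at most $(21\sqrt\kappa\,\eta)^2$. ∎

For the rest of this subsection the agents use rule (4). The following quantities appear only in the analysis.

- $T$ is the smallest power of two with $T\ge C_1\tau\ln(2\tau\Lambda/L)$.
- $N$ is the smallest power of two with $N\ge192\kappa T$.
- $R=\ln\big(2\widetilde y\,\tau\kappa(1+\Lambda)(1+1/L)\big)$.

Here $C_1\ge2$ is a large absolute constant. Thus $T\ge2$, $N\ge192\tau$ and $R\ge1$. Each of $\widetilde y,\tau,\kappa,\Lambda,L,1/L,T$ is at most $e^{CR}$. We call epoch $m$ *late* if
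$$K=2^{m-2}\ge\max\{C_2NRm^4,\ 1/L\},\tag{10}$$
where the absolute constant $C_2$ is chosen sufficiently large after $C_1$.

**Lemma 6.** In every epoch, $S_{8K}\le\Delta e^{CRm^4}$. In a late epoch, put $\gamma=|g_{4K}|$ and $\omega=\Delta e^{-K/(4\tau)}$. Then, for $5K\le k\le8K$,
$$\varepsilon_k+\Lambda\|\widetilde{\mathbf x}_k\|_\infty\le C\Lambda\tau\sum_{5K\le t<k}e^{-(k-t)/(3\tau)}\nu_t+\omega.\tag{11}$$
Moreover,
$$|\zeta_i-\gamma|\le\widetilde y\,\omega,\qquad \sum_{4K\le t<8K}\nu_t\le e^{CRm^3}(\gamma+\omega).\tag{12}$$

*Proof.* An available candidate has $\lambda_j(k)\le m^3$. Hence $\nu_k\le e^{m^3}\max_i\zeta_i$ during the epoch. Lemma 3 gives $\zeta_i\le C\widetilde y^2\tau S_{4K}$, so $S_{8K}\le e^{CRm^3}S_{4K}$. Since $S_4=\Delta$, the first claim follows.

No steps are taken in $[4K,5K)$. For $5K\le k\le8K$, the earlier steps and the last term of (7) therefore contribute at most $\Delta e^{CRm^4-K/(3\tau)}$. By (10) this is at most $\omega$, which proves (11).

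At $k=5K$ we have $g_{5K}=g_{4K}$ and $\varepsilon_{5K}\le\omega$. This gives the first bound in (12). The second follows from $\nu_k\le e^{m^3}\max_i\zeta_i$. ∎

The next lemma is the main step.

**Lemma 7.** In every late epoch,
$$|g_{8K}|\le\max\{e^{-K/N}|g_{4K}|,\ \Delta e^{-2K/N}\}.$$

*Proof.* Suppose first that $\gamma\le\Delta e^{-K/(8\tau)}$. Smoothness, (10) and (12) give
$$|g_{8K}|\le\gamma+Le^{CRm^3}(\gamma+\omega)\le\Delta e^{-K/(16\tau)}\le\Delta e^{-2K/N}.$$
We may therefore assume that $\gamma>\Delta e^{-K/(8\tau)}$. Then $\omega\le\gamma e^{-K/(8\tau)}$, and (12) gives $\gamma/2\le\zeta_i\le2\gamma$ for all $i$.

*Step 1: a well-separated candidate.* Since $2\le T\le N\le K$, some candidate $j$ has $(N_j,T_j)=(N,T)$. For $5K\le k\le8K$, put
$$\eta_k=\gamma e^{\lambda_j(k)},\qquad \Gamma=\frac K{m^2N}\ge C_2R.$$
From $\eta_k\ge\gamma e^{-3K/N}$ and (10), we get $\omega\le L\eta_k/2$.

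Let $j'$ be available at iteration $k$. If $j'<j$, then $N_{j'}\le N$, so
$$\lambda_j(k)-\lambda_{j'}(k)\ge\frac{k-t_{j'}}N-\frac{k-t_j}N\ge\Gamma.\tag{13}$$
If $j'>j$, then $N_{j'}\ge N$, and in the same way
$$\lambda_{j'}(k)-\lambda_j(k)\ge\Gamma.\tag{14}$$

We prove two statements by induction on the integers $k\in[t_j,8K]$:

(a) $r_k\le24\sqrt\kappa\,\eta_k$.

(b) If $k<8K$, no agent picks a candidate above $j$ at iteration $k$.

Before $t_j$, no candidate above $j$ is available. Fix $k$, and assume both statements at all earlier integers in $[t_j,8K]$.

*Step 2: the tracking error.* For $5K\le t<k$ we have $\nu_t\le2\eta_t$. By (13), we have $\nu_t\le2e^{-\Gamma}\eta_t$ unless $t\ge t_j$ and $T$ divides $t$. Since $N\ge12\tau$,
$$e^{-(k-t)/(3\tau)}\eta_t\le e^{-(k-t)/(4\tau)}\eta_k.$$
Thus (11) gives $\varepsilon_k\le C\Lambda\tau^2\eta_k$. If $T$ divides $k$, it gives the stronger bound
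$$\varepsilon_k\le C\Lambda\tau\Big(\sum_{s\ge1}e^{-sT/(4\tau)}+\tau e^{-\Gamma}\Big)\eta_k+\omega\le L\eta_k,\tag{15}$$
by the choices of $C_1$ and $C_2$. The same bounds hold at the earlier iterations.

*Step 3: statement (a).* Suppose that $[t_j,k)$ contains no multiple of $T$. Then $k-t_j<T$, so $\eta_k\ge\gamma e^{jm}/2$. Every step taken so far in this epoch came from a candidate below $j$, and so has length at most $2\gamma e^{(j-1)m}$. By (9) and $1/L\le K$,
$$r_k\le\sqrt\kappa\,\gamma/L+6K\gamma e^{(j-1)m}\le3\sqrt\kappa\,\gamma e^{jm}\le6\sqrt\kappa\,\eta_k.$$

Otherwise, let $k'$ be the last multiple of $T$ in $[t_j,k)$. An agent that picks $j$ at $k'$ has $|v^i_{k'}|\ge\eta_{k'}/2$. An agent that picks a lower candidate has $\ln(|z^i_{k'}|/\zeta_i)\le\lambda_j(k')-\Gamma/2$ by (13), and so
$$|z^i_{k'}|\le2e^{-\Gamma/2}\eta_{k'}\le L\eta_{k'}.$$
Any remaining agent has $z_{k'}^i=0$. With (15), this shows that Lemma 5 applies at $k'$.

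The steps strictly between $k'$ and $k$ have total length at most $2Te^{-\Gamma}\eta_{k'}\le\eta_{k'}/(8\sqrt\kappa)$. By (9),
$$r_k\le24\sqrt\kappa\Big(1-\frac1{192\kappa}\Big)\eta_{k'}\le24\sqrt\kappa\,e^{-T/N}\eta_{k'}\le24\sqrt\kappa\,\eta_k.$$

*Step 4: statement (b).* By (a) and Step 2, $|z_k^i|\le Lr_k+\widetilde y\,\varepsilon_k\le e^{CR}\eta_k$. Hence, if $z_k^i\ne0$,
$$\ln(|z_k^i|/\zeta_i)<\lambda_j(k)+\Gamma/2.$$
By (14), candidate $j$ is closer than every available higher candidate. This completes the induction.

Finally, (a) at $k=8K$ and $t_j\le6K$ give
$$|g_{8K}|\le24L\sqrt\kappa\,\gamma\,e^{m^3-2K/N}\le\gamma e^{-K/N}.\qquad∎$$

### C. Main results

Theorem 1 treats constant step-sizes, as in [1]. Theorem 2 treats the local rule.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let the step-sizes be constant and not all zero, with $0\le\alpha_i\le\bar\alpha_i$ for all $i$. Then there are a minimizer $x^*$ of $F$ and a constant $B$ such that, for all $k$,
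$$\|\mathbf x_k-\mathbf 1x^*\|_\infty\le B\,(1-n\mu\,\pi^\top\alpha)^{k/2}.$$
For $\alpha=\bar\alpha$, we have $n\mu\,\pi^\top\alpha\ge c_0/(\bar\kappa\tau^2)$.

*Proof.* Put $s=\pi^\top\alpha$ and $\varrho=1-n\mu s$. By (3), $n\mu s\le\Lambda s\le3c_0/\tau^2\le1/(8\tau)$, so $\varrho\ge\sqrt\theta$. Let
$$E_k=\sum_i\pi_i\alpha_i|z_k^i|^2,\qquad \mathcal E=\sum_{k=0}^H\varrho^{-k}E_k.$$
Then $|\sum_i\pi_iv_k^i|^2\le sE_k$ and $\|\mathbf v_k\|^2_{[\pi/\bar\alpha]}\le E_k$. Smoothness, the identity $-2\langle g,z\rangle=|z-g|^2-|g|^2-|z|^2$ and the PL inequality give
$$\delta_{k+1}\le\varrho\,\delta_k-\tfrac14E_k+\tfrac12\|\mathbf z_k-\mathbf 1g_k\|^2_{[\pi\bar\alpha]}.\tag{16}$$

Below, $C'$ may depend on the problem and the step-sizes, but not on $H$. By (5) and Lemma 4,
$$\|\widetilde{\mathbf x}\|_{\ell,H}\le C\sqrt{c_0\mathcal E}+C'.\tag{17}$$
We bound the three terms of (6) in the norm $\|\cdot\|_{\pi\bar\alpha,H}$.

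For the first term, Cauchy–Schwarz gives
$$\|Y_\infty\mathbf u_k-\mathbf 1g_k\|^2_{[\pi\bar\alpha]}\le(\pi^\top\bar\alpha)\Lambda\|\widetilde{\mathbf x}_k\|^2_{[\ell]}\le3c_0\|\widetilde{\mathbf x}_k\|^2_{[\ell]}.$$
The second term involves only $\mathbf h_t$ with $t<H$, and
$$\|\mathbf h_t\|_{[\pi^2/\ell]}\le\|\mathbf x_{t+1}-\mathbf x_t\|_{[\ell]}\le\|\widetilde{\mathbf x}_{t+1}\|_{[\ell]}+\|\widetilde{\mathbf x}_t\|_{[\ell]}+\sqrt{3c_0E_t}.$$
By (17) and Lemma 4, these two terms contribute at most $Cc_0\sqrt{\mathcal E}+C'$.

For the third term, $S_k\le C'(1+\sqrt{k\mathcal E})$ when $k\le H$. Lemma 2 then gives
$$\varrho^{-k/2}\|\mathbf p_k\|_{[\pi\bar\alpha]}\le C'(k+1)^{3/2}2^{-k/(2\tau)}(1+\sqrt{\mathcal E}).$$
Hence there is $k_1$, independent of $H$, such that the indices $k\ge k_1$ contribute at most $\frac14(1+\sqrt{\mathcal E})$. The indices below $k_1$ contribute a constant.

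For small $c_0$, we conclude that $\|\mathbf z-\mathbf 1g\|_{\pi\bar\alpha,H}\le\frac12\sqrt{\mathcal E}+C'$. Multiplying (16) by $\varrho^{-k}$ and summing gives
$$\varrho^{-H}\delta_{H+1}+\tfrac14\mathcal E\le\delta_0+\tfrac12\big(\tfrac12\sqrt{\mathcal E}+C'\big)^2.$$
So $\mathcal E$ is bounded uniformly in $H$, and $\delta_k\to0$. It follows that $\nu_k=O(\varrho^{k/2})$ and, by (17), $\|\widetilde{\mathbf x}_k\|_\infty=O(\varrho^{k/2})$. Thus $\bar x_k$ converges at this rate to a minimizer. The last claim is (3). ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let every agent use rule (4). Then, from any initial points, FROST converges to a minimizer $x^*$ of $F$, and
$$\|\mathbf x_k-\mathbf 1x^*\|_\infty\le\frac{\Delta}{n\bar l}\,\exp\Big(-\frac k{50N}\Big)\qquad\text{for all }k\ge k_0,$$
where
$$N\le C\kappa\tau\ln\frac{2\tau\bar l}{l},\qquad k_0\le C\Big(NR\ln^4(NR)+\frac1{nl}\Big).$$

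*Proof.* By (10), there is $m_0$ such that every epoch $m\ge m_0$ is late and
$$k_*=2^{m_0}\le C\big(NR\ln^4(NR)+1/L\big).$$
Lemmas 2 and 6, with (10), give $|g_{k_*}|\le\Delta e^{k_*/(4N)}$. By Lemma 7 and induction,
$$|g_{2^m}|\le\Delta\exp\Big(\frac{2k_*-2^m}{4N}\Big),\qquad m\ge m_0.$$

For $m\ge m_0+2$ and $K=2^{m-2}$, this implies $|g_{4K}|\le\Delta e^{-K/(2N)}$. By (10) and (12),
$$\Lambda\sum_{4K\le t<8K}\nu_t\le\Delta e^{-K/(4N)}.$$
Hence $\bar x_k$ converges. Its limit $x^*$ has zero gradient, so it is a minimizer by the PL inequality.

For $k\ge5K$, row-stochasticity and (11) give
$$\Lambda\|\mathbf x_k-\mathbf 1x^*\|_\infty\le\Lambda\|\widetilde{\mathbf x}_{5K}\|_\infty+2\Lambda\sum_{t\ge5K}\nu_t\le C\Delta e^{-K/(4N)}\le\Delta e^{-K/(5N)}.$$
Every $k\ge k_0=5k_*$ lies in $[5K,10K)$ for such a $K$, and the theorem follows. ∎

Under Assumption 3, the error in Theorem 2 decays as $\exp(-ck/(\kappa\tau\ln2\tau))$. The imbalance of the network affects only $k_0$, through the term $\ln\widetilde y$ in $R$. For uniform weights, Lemma 1 gives $\ln\widetilde y\le n\ln n$.

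## VI. Lower Bounds

### A. Constant step-sizes

For a constant vector $\alpha\ge0$, let $\rho(\alpha)$ be the supremum of
$$\limsup_{k\to\infty}\|\mathbf x_k-\mathbf 1x^*\|_\infty^{1/k}$$
over all initial points and all functions satisfying Assumption 3. We use a theorem of Pólya [23]: if $Q$ is a monic polynomial of degree $k\ge1$ and $b>0$, then the set $\{h\in\mathbb R:|Q(h)|\le b^k\}$ has measure at most $4b$.

**Lemma 8.** Fix $A$ and $l$. For all sufficiently small $\mu$, every $\alpha$ with $\rho(\alpha)<1$ satisfies
$$\alpha_i\le8\pi_i/l\quad\text{for all }i,\qquad 1-\rho(\alpha)\le2n\mu\,\pi^\top\alpha.$$

*Proof.* Assume $\mu\le l/2$, and fix $i$ with $\alpha_i>0$. Take $p=1$, $\mathbf x_0=\mathbf 1$, and $f_j(x)=hx^2/2$ for all $j$. By (1), $x_k^i$ is a polynomial in $h$ of degree $k$, with leading coefficient $\prod_{t<k}(-\alpha_i/[A^t]_{ii})$. The $k$th root of the modulus of this coefficient tends to $\alpha_i/\pi_i$.

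Since $\rho(\alpha)<1$, the sets $\{h\in[\mu,l]:|x_k^i(h)|\le1\text{ for all }k\ge k_1\}$ increase to $[\mu,l]$ as $k_1$ grows. By Pólya's theorem, each has measure at most $4\pi_i/\alpha_i$. Thus $l/2\le4\pi_i/\alpha_i$, which is the first claim.

Now take $h=\mu$, and let $C'$ depend only on $A$ and $l$. We show by induction that $\bar x_t\ge\theta\bar x_{t-1}>0$ and $\|\widetilde{\mathbf x}_t\|_\infty\le\bar x_t$. Suppose this holds up to $k$. With $\mathbf e_t$ as in Lemma 2,
$$\mathbf z_t=\mathbf u_t+\mathbf e_t+\sum_{s<t}(M_{t-s}-M_{t-1-s})(\mathbf u_s+\mathbf e_s).$$
Here $\|\mathbf u_s+\mathbf e_s\|_\infty\le2\widetilde y\mu\,\theta^{s-t}\bar x_t$ and $\|M_t\|_\infty\le4\theta^{2t}$. So $\nu_t\le C'\mu\bar x_t$ for $t\le k$. Lemma 2 then gives
$$|\bar x_{k+1}-\bar x_k|+\|\widetilde{\mathbf x}_{k+1}\|_\infty\le C'\mu\bar x_k,$$
which continues the induction for small $\mu$.

It follows that $\|\mathbf h_k\|_\infty\le C'\mu^2\bar x_k$. By (6),
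$$|z_k^i-n\mu\bar x_k|\le C'\mu^2\bar x_k+\|\mathbf p_k\|_\infty.$$
As $\rho(\alpha)<1$, the sequence $S_k$ is bounded. Hence $\|\mathbf p_k\|_\infty=O(k\theta^{2k})=o(\bar x_k)$. For small $\mu$ and large $k$, we get $z_k^i\le2n\mu\bar x_k$ for all $i$. Therefore $\bar x_{k+1}\ge(1-2n\mu\,\pi^\top\alpha)\bar x_k$. ∎

**Theorem 3.** Let Assumptions 1 and 3 hold.

(i) On every network, for all sufficiently large $\kappa$, every common constant step-size satisfies $1-\rho(\alpha)\le16n\pi_{\min}/\kappa$.

(ii) For every integer $\tau\ge100$, there is a network with mixing time $\tau$ on which, for all sufficiently large $\kappa$, every constant vector $\alpha\ge0$ satisfies $1-\rho(\alpha)\le48/(\kappa\tau^2)$.

*Proof.* We may assume $\rho(\alpha)<1$. Part (i) follows from Lemma 8.

For (ii), we use the nearly periodic two-agent matrix that also appears in [24]. Let $a_{11}=a_{22}=d/2$, with $0<d\le1/96$. Both norms of $M_t$ equal $(1-d)^t$. So $d$ can be chosen to give the required $\tau$, and $\tau\le1/d$. By Lemma 8, it suffices to prove that
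$$s=(\alpha_1+\alpha_2)/2<12d^2/l.$$

Suppose not. Lemma 8 gives $s\le4/l$, so $h=12d^2/s$ lies in $[\mu,l]$ for small $\mu$. Take $f_1=f_2=hx^2/2$ and $\mathbf x_0=(1,-1)$. We may assume that $\beta=(\alpha_1-\alpha_2)/(2s)\in[0,1]$. Define
$$(U_k,X_k,Z_k)=\frac{(-1)^k}2\big(x_k^1+x_k^2,\ x_k^1-x_k^2,\ s(z_k^1-z_k^2)\big),\qquad b_k=\frac{sh}{[A^k]_{11}}.$$
Since $[A^k]_{11}=[A^k]_{22}\in[d/2,1]$, we have $12d^2\le b_k\le1/4$. Also, $z_k^1+z_k^2=h(x_k^1+x_k^2)/[A^k]_{11}$. Thus (1) becomes
$$
\begin{aligned}
U_{k+1}&=-(1-b_k)U_k+\beta Z_k,\\
X_{k+1}&=(1-d)X_k+Z_k+\beta b_kU_k,\\
Z_{k+1}&=(1-d)Z_k+b_{k+1}X_{k+1}+b_kX_k.
\end{aligned}
$$
Put $W_k=d\sum_{t<k}Z_t$ and $\Psi_k=4dX_k+Z_k$. We claim that
$$X_k>0,\qquad Z_k>0,\qquad -W_k\le U_k\le\beta Z_k+W_k,\qquad W_k\le\Psi_k.$$
This holds at $k=0$. If it holds at $k$, then
$$X_{k+1}\ge(1-d)X_k+Z_k-b_k\Psi_k\ge(1-2d)X_k+\tfrac12Z_k,$$
$$Z_{k+1}\ge(1-d)Z_k+12d^2X_k.$$
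Hence $\Psi_{k+1}\ge(1+d)\Psi_k\ge W_{k+1}$. Moreover,
$$-W_k\le U_{k+1}\le\beta Z_k+W_k\le\beta Z_{k+1}+W_{k+1}.$$
This proves the claim and shows that $\Psi_k\to\infty$. If $X_k$ were bounded, the third recursion would bound $Z_k$ as well. So $X_k$ is unbounded, contradicting $\rho(\alpha)<1$. ∎

**An exponential separation.** For $n\ge4$, let $\mathcal G_n$ be the graph in which agent $i$ hears itself, agent $1$, and agent $i+1$ if $i<n$. Use uniform weights. The balance equations give
$$\pi_2=\tfrac34\pi_1,\qquad \pi_i=\tfrac12\pi_{i-1}\ \ (3\le i<n),\qquad \pi_n=\tfrac23\pi_{n-1}.$$
So $\pi_{\min}=\Theta(2^{-n})$. Every row puts weight at least $1/3$ on agent $1$, which gives $\|M_t\|_\infty\le2(2/3)^t$. Since $\|M_t\|_1\le\|M_t\|_\infty/\pi_{\min}$, we have $\tau\le Cn$.

On $\mathcal G_n$, for large $\kappa$, the best common constant step-size needs $\Omega(\kappa2^n/n)$ iterations per constant factor of accuracy. The constants (2) need $O(\kappa n^2)$, and the local rule needs $O(\kappa n\ln n)$.

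### B. Arbitrary step-sizes

The last bound uses known techniques: chain functions [25], their geometric rescaling for PL problems [26], [27], and the splitting of a chain between distant agents [28]. We give a short proof in our parameters.

**Theorem 4.** Consider $\mathcal G_n$. For every $\kappa\ge C$ and every $k$, there are functions satisfying Assumption 2, with $\bar l=l$ and $l/\mu=\kappa$, such that FROST started at $\mathbf x_0=0$ satisfies
$$F(x_k^i)-F^*\ge c\,e^{-Ck/(\kappa\tau)}\,(F(0)-F^*)$$
for every agent $i$, however the step-sizes are chosen.

*Proof.* Fix a smooth non-decreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Define $\chi$ by $\chi(0)=2$ and $\chi'(\xi)=\min\{1,\max\{0,2-|\xi|\}\}$, so that $\frac12\le\chi\le\frac72$. For an integer $D\ge1$, put $w_j=e^{-j/(2D)}$, $\xi_j=[x]_j/w_j$ and $\xi_0=1$. Let
$$\phi_j(x)=w_j^2\Big(\tfrac12\xi_j^2-\psi(\xi_{j-1})\chi(\xi_j)+\tfrac52\Big),\qquad 1\le j\le p.$$
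Set $f_1=n\sum_{j\text{ odd}}\phi_j$, $f_n=n\sum_{j\text{ even}}\phi_j$, and $f_i=0$ otherwise. Each $\phi_j$ depends on at most two adjacent coordinates and has a $C$-Lipschitz gradient. So we may take $l=\bar l$ to be an absolute constant.

*The PL inequality.* The function $\varphi(\xi)=\frac12\xi^2-\chi(\xi)+\frac52$ has minimum $\varphi(1)=0$. It is $1$-strongly-convex on $[\frac12,\infty)$, and $\varphi'\le-\frac12$ on $(-\infty,\frac12]$. Since $\phi_j\ge w_j^2\varphi(\xi_j)$, with equality when all $\xi_j=1$, we have $F^*=0$.

Let $J$ be the first index with $\xi_J<\frac12$, or $J=p+1$ if there is none.

- For $j<J$, we have $\partial_jF=w_j\varphi'(\xi_j)$, so $\phi_j\le\frac12(\partial_jF)^2$.
- For $j\ge J$, we have $\phi_j\le\frac12(\partial_jF)^2+\frac92w_j^2$, because $\partial_jF=w_j\xi_j$ whenever $|\xi_j|\ge2$.
- If $J\le p$, then $\partial_JF\le w_J\varphi'(\xi_J)\le-w_J/2$, so $\sum_{j\ge J}w_j^2\le2Dw_J^2\le8D(\partial_JF)^2$.

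Thus $F\le37D|\nabla F|^2$. With $D=\lfloor\kappa/(74l)\rfloor$, Assumption 2 holds for $\mu=l/\kappa$.

*The speed of information.* Call the index of the last nonzero coordinate of a vector its *level*. If $x$ has level $m$, then $\nabla\phi_j(x)=0$ for $j\ge m+2$. So only the owner of $\phi_{m+1}$ can raise the level, and only by one. The variables $x_k^i$ and $z_k^i$ are linear combinations of local gradients and received vectors.

Information needs $n-1$ iterations to travel from agent $n$ to agent $1$. Each odd level above one therefore first appears at least $n-1$ iterations after the preceding even level. At iteration $k$, all levels are at most $m=\lfloor2+2k/(n-1)\rfloor$. Taking $p=m+1+D$, we obtain
$$\frac{F(x_k^i)}{F(0)}\ge\frac{\sum_{j=m+2}^pw_j^2}{\sum_{j\ge1}w_j^2}=(1-e^{-1})e^{-(m+1)/D}.$$
The theorem follows from $(n-1)D\ge c\kappa\tau$. ∎

## VII. Conclusions

FROST converges linearly without any agent knowing a safe step-size. A rule based on each agent's own tracker attains, on the PL class, the best possible worst-case rate up to the factor $\ln(2\tau\bar l/l)$. For constant step-sizes, the optimal worst-case order is $\bar\kappa\tau^2$, and on some graphs it can be reached only with uncoordinated step-sizes.

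We have not optimized the absolute constants or tested the rule numerically, and we do not know whether the logarithm can be removed. Theorem 4 does not cover strongly-convex objectives, for which a better dependence on $\kappa$ may be possible.
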